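\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\range}[2]{[#1..#2]}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gl}{GL}

\begin{document}

\title{Efficient Elitist Search on Affine OneMax\\
  Needs a Nearly Linear Population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Affine OneMax (AOM) functions have polynomial unrestricted black box
  complexity. It is shown that this bound does not extend to elitist
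  algorithms with small populations. An algorithm is called
  $\mu$-elitist if it learns the value of a point only when that point
  is among the $\mu$ best of the whole run so far. Its memory and its
  variation operators are arbitrary. On a uniformly random AOM
  function of dimension $n$, the expected best value that such an
  algorithm finds in $T$ evaluations is at most
  $n/2+O(\sqrt{\mu n}\log(nT))$. Maximization with constant
  probability and polynomially many evaluations therefore requires
  $\mu=\Omega(n/\log^2 n)$. In the same model, with unlimited
  computation, $\mu=O(n^{3/2}\log^{5/2}n)$ is sufficient. Finally, the
  expected runtime of the $(1+1)$ EA is shown to be $n^{(1/2+o(1))n}$
  on almost all AOM functions.
\end{abstract}

\section{Introduction}

A class of test functions is most useful when one can tell which search
algorithms it defeats, and why. Affine OneMax (AOM) functions,
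introduced by Berny \cite{berny}, have the form $f(x)=\ell(Mx+b)$,
where $\ell$ counts the ones of a bit vector, $M\in\gl(n,\F)$, and
$b\in\cube$. Berny placed their unrestricted black box complexity
between $\Omega(n/\log n)$ and $O(n^{10}\log^2n)$, and general results
on sparse recovery \cite{haviv-regev} lower the upper bound to
$O(n^2\log^2n)$. Yet in the experiments of \cite{berny}, twelve
heuristics do about as well as random search on a random instance. The
analysis of even the $(1+1)$ evolutionary algorithm (EA) is left open
there, and we know of no earlier superpolynomial lower bound for this
class.

We prove that elitist selection alone is enough to cause such a
failure. Suppose that an algorithm learns the value of a point only if
it is among the $\mu$ best points evaluated so far, ties included.
Then, on a uniformly random AOM function, its queries
$x_1,\ldots,x_T$ satisfy
\[
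  \E\max_{t\le T}\,(f(x_t)-n/2)^2=O\bigl(\mu n\log^2(nT)\bigr).
\]
No assumption is made on mutation, crossover, model building, memory,
or computing time. With constant $\mu$ and a polynomial budget, the
gain over $n/2$ is thus within a factor $O(\sqrt{\log n})$ of that of
random search. For $\mu=o(n/\log^2n)$, finding the maximum with
constant probability takes $\exp(\Omega(\sqrt{n/\mu}))$ evaluations,
which is superpolynomial. The bound holds even if the algorithm sees
the whole vector $Mx+b$ at the selected points, and with this feedback
$\mu=n+1$ is sufficient. With function values only, we show that
$\mu=O(n^{3/2}\log^{5/2}n)$ is sufficient, given unlimited memory and
computation.

Elitist black box models are due to Doerr and Lengler
\cite{dl-elitist}. Their lower bounds include an exponential one for
$(1+1)$ algorithms on functions with two peaks, a bound for unary
unbiased algorithms on jump functions, and a quadratic one for $(1+1)$
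algorithms on LeadingOnes \cite{dl-lo}. These results restrict the
memory or the operators, whereas ours restricts only the feedback. The
mechanism that we exploit is known from landscapes with frozen noise
\cite{friedrich,lengler}: an elitist algorithm raises its own
acceptance threshold until almost nothing is accepted. There, distinct
points carry independent noise. An AOM function contains only $n^2+n$
random bits, and polynomially many values determine it. The main
difficulty is to show that an algorithm cannot use these dependencies
to collect information while keeping its threshold low.

Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:small} proves the
lower bound and Sec.~\ref{sec:large} the upper bound.
Sec.~\ref{sec:ea} treats the $(1+1)$ EA, and
Sec.~\ref{sec:conclusion} lists open questions.

\section{Elitist algorithms}
\label{sec:model}

\begin{definition}
  A query $x_t$ is \emph{accepted} if fewer than $\mu$ distinct points
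  among $x_1,\ldots,x_{t-1}$ have a value strictly greater than
  $f(x_t)$. Otherwise it is \emph{rejected}. A \emph{$\mu$-elitist
  algorithm} is a randomized algorithm which receives $f(x_t)$ after
  an accepted query, and is told only of the rejection after a
  rejected one. With \emph{vector feedback}, it receives $Mx_t+b$
  after an accepted query.
\end{definition}

\paragraph{Scope}

Under truncation selection with $\mu$ survivors, a rejected point is
strictly worse than every survivor. Hence the definition covers all
$(\mu+1)$ elitist algorithms of \cite{dl-elitist}. It also covers
$(\mu+\lambda)$ algorithms which make no use of the values, or the
mutual ranking, of offspring strictly worse than every survivor.
Examples are the $(\mu+\lambda)$ EA, its variants with crossover or
success-based parameter control, and algorithms which fit a model to an
archive of the $\mu$ best points. Restarts, comma selection, and
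simulated annealing fall outside the definition.

\paragraph{Notation}

A \emph{uniformly random} AOM function is given by a uniform pair
$(M,b)\in\gl(n,\F)\times\cube$. A uniform square matrix over $\F$ is
invertible with probability at least $1/4$. To bound the expectation of
a nonnegative variable, we may therefore take $M$ uniform among
\emph{all} matrices, at the cost of a factor 4. The proofs in
Sec.~\ref{sec:small} and Sec.~\ref{sec:large} do so.

Let $\tilde x=(x,1)\in\F^{n+1}$ and let $Y=(M\mid b+1^n)$, a uniform
$n\times(n+1)$ matrix. For $z\in\F^{n+1}$, put
\[
  \sigma_i(z)=(-1)^{(Yz)_i},\qquad S(z)=\sum_{i=1}^n\sigma_i(z).
\]
Then $S(\tilde x)=2f(x)-n$ and
$\sigma_i(z+z')=\sigma_i(z)\sigma_i(z')$. Write $z_t=\tilde x_t$. The
\emph{threshold} $\theta_t$ is the $\mu$-th largest value of $S$ over
the distinct earlier queries, or $-n$ if there are fewer than $\mu$ of
them. Query $t$ is accepted if and only if $S(z_t)\ge\theta_t$. The
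threshold never decreases. It is unchanged by a rejection, so it can be
computed from the earlier answers.

Two facts will be used repeatedly. First, given the images under $Y$ of
some adaptively chosen vectors, the image of a vector outside their
span is uniform. The same holds for a single row of $Y$. Second, by
Hoeffding's inequality \cite{hoeffding}, a sum of $k$ independent
variables, each confined to an interval of length $2h$, exceeds its
mean by $u$ or more with probability at most $\exp(-u^2/(2kh^2))$.

\section{Small populations}
\label{sec:small}

Let $L=\ln(nT)$. We first show that the values reached by an algorithm
are controlled by the rank of its accepted queries. We then show that
this rank is $O(\mu L)$ in expectation. The reason is that a query
which increases the rank tends to exceed the threshold by
$\Omega(\sqrt{n/L})$, and this can happen only $O(\mu L)$ times among
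values of order $\sqrt{nL}$.

Set
\[
  w=\frac1{90}\sqrt{n/L},\qquad d=\lfloor10^{-6}w^2\rfloor .
\]
In the lemmas of this section we assume $n\ge2$ and $w\ge2000$. Thus
$n$ is large, $T\le2^n$, and $d=\Theta(n/L)$.

Fix a $\mu$-elitist algorithm with vector feedback. By fixing its
random choices, we make it deterministic. The answer to a repeated
query can be computed from earlier answers. We may thus assume that the
algorithm makes $T$ distinct queries on every sequence of answers,
including sequences which no AOM function produces.

Let $N$ be the first time at which the accepted vectors $z_t$ have rank
$d$, or $N=T$ if there is no such time. Let $r\in\range1d$ be their
rank at time $N$. All of $z_t$, $\theta_t$, $N$, and $r$ are functions
of $Y$.

\begin{definition}
  For $R\subseteq\range1N$, scan the times $t\in R$ in increasing
  order. Keep $t$ if fewer than $d$ times have been kept and $z_t$ is
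  outside the span of the vectors kept so far. The set $B(R)$ of kept
  times is the \emph{greedy basis} of $R$. The set $R$ is
  \emph{admissible} if it contains all accepted times up to $N$.
\end{definition}

If $R$ is admissible then $r\le|B(R)|\le d$. The first lemma describes
a run by a short list of times and takes a union bound over lists, as
in the analysis of leaderboards by Blum and Hardt \cite{blum-hardt}.

\begin{lemma}
  \label{lem:good}
  With probability at least $1-n^{-2}$, the matrix $Y$ has the
  following properties, in which case it is called \emph{good}:
  \begin{enumerate}
  \item $|S(z_t)|\le3\sqrt{nrL}$ for all $t\le N$, and
    $|S(z_s+z_t)|\le3\sqrt{nrL}$ for all $s<t\le N$.
  \item $\sum_{t\in B(R)}|S(z_t)|\le3\sqrt{nL}\,|B(R)|$ for all
    admissible $R$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix $J\subseteq\range1T$ of size $k\ge1$. The \emph{$J$-run} is the
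  following simulation of $T$ steps of the algorithm, in which $Yz_t$
  is inspected only for $t\in J$. If $z_t$ is in the span of
  $\{z_s:s\in J,\ s\le t\}$, its image is known, and we answer
  according to the threshold computed from the earlier answers.
  Otherwise we report a rejection. The inspected images determine the
  whole $J$-run.

  For $t\in J$, let $\zeta_t=Yz_t$ if $z_t$ is outside the span of the
  previously inspected vectors, and let $\zeta_t$ be a fresh uniform
  vector otherwise. The $\zeta_t$ are independent and uniform. Call
  $J$ \emph{bad} if, in the $J$-run, the vectors $z_t$, $t\in J$, are
  linearly independent and one of the following holds:
  \begin{itemize}
  \item $|S(z)|>3\sqrt{nkL}$ for some nonzero $z$ in their span;
  \item $|S(z)|>3\sqrt{nkL}$ for some $z$ of the form $z_t$ or
    $z_s+z_t$, with $s,t\le T$, outside their span;
  \item $\sum_{t\in J}|S(z_t)|>3k\sqrt{nL}$.
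  \end{itemize}
  In the first case, $Yz$ is one of the $2^k-1$ nonempty sums of the
  $\zeta_t$, each of which is uniform. In the second, there are at
  most $T^2$ vectors, each with a uniform image given the inspected
  ones. In the third, one of $2^k$ sums of $kn$ independent signs
  exceeds $3k\sqrt{nL}$. By Hoeffding's inequality, the probability
  that some $J$ is bad is at most
  \[
    \sum_{k\ge1}T^k\,(3\cdot2^k+2T^2)\,e^{-9kL/2}
    \le5\sum_{k\ge1}(2/n^4)^k\le n^{-2}.
  \]

  Suppose that no $J$ is bad. Let $R$ be admissible and $J=B(R)$. In
  the true run, each accepted $z_t$ with $t\le\max J$ is in the span
  of $\{z_s:s\in J,\ s\le t\}$. By induction, the $J$-run agrees with
  the true run up to time $\max J$, which gives Property~2. If $R$ is
  exactly the set of accepted times, then $|J|=r$ and the two runs
  agree up to time $N$. As $z_t$ and $z_s+z_t$ are nonzero, Property~1
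  follows.
\end{proof}

The law of a new value given all earlier rejections is hard to control.
We avoid conditioning on them by adding a random selection of near
misses to the accepted times. Define
\[
  \rho(v)=
  \begin{cases}
    1-\tanh^2v&\text{if }v<0,\\
    1&\text{if }v\ge0,
  \end{cases}
  \qquad \kappa=\rho'/\rho,\qquad \gamma(v)=2+\tanh v .
\]
The function $\rho$ is positive and continuously differentiable. We
have $\kappa(v)=2|\tanh v|$ for $v<0$ and $\kappa(v)=0$ otherwise, so
that $\kappa^2=4(1-\rho)$. Moreover $0\le\kappa\le2$,
$1\le\gamma\le3$, and $0\le\gamma'\le1$. The function $\kappa$ is
2-Lipschitz, and $\gamma$ and $\gamma'$ are 1-Lipschitz.

For $i\in\range1n$, $\alpha\in[0,1]$, and $t\le N$, let
\[
  v_t^{i,\alpha}=\frac{S(z_t)-\alpha\sigma_i(z_t)+1-\theta_t}{w}.
\]
Given $Y$, let $R$ contain each $t\le N$ independently with probability
$\rho(v_t^{i,\alpha})$. Write $B=B(R)$, and let $E_{i,\alpha}$ denote
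the expectation over $R$ alone. The run of the algorithm does not
depend on $R$, $i$, or $\alpha$. An accepted time has
$v_t^{i,\alpha}\ge0$, so $R$ is admissible with probability 1. At
$\alpha=0$ the law of $R$ does not depend on $i$, and we write $v_t$
and $E_0$. Define the following functions of $Y$:
\[
  m=E_0|B|,\qquad
  \phi_i(\alpha)=E_{i,\alpha}\sum_{t\in B}
  \sigma_i(z_t)\,\gamma(v_t^{i,\alpha}).
\]
Since $r\le m$, our goal is to bound $\E m$. We do so by a discrete
integration by parts, in the manner of Stein's method \cite{stein}.

\begin{lemma}
  \label{lem:zero}
  For all $i$, $\E\,\phi_i(1)=0$.
\end{lemma}

\begin{proof}
  Realize $R$ as $\{t\le N:U_t\le\rho(v_t^{i,1})\}$, where the $U_t$
  are independent and uniform on $[0,1]$. Condition on the $U_t$ and
  on all rows of $Y$ except row $i$. We carry out the run and the scan
  together, inspecting row $i$ only at the kept vectors, until $d$
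  times have been kept or $T$ steps have been made.

  Suppose that the answers before time $t\le T$ are known and that
  fewer than $d$ times have been kept. Then $t\le N$, because $R$ is
  admissible. We know $z_t$ and $\theta_t$. We also know $v_t^{i,1}$,
  because $S-\sigma_i$ does not involve row $i$. Hence we know whether
  $t\in R$.

  If $t\notin R$, the query is rejected. If $t\in R$ and $z_t$ is in
  the span of the kept vectors, then $\sigma_i(z_t)$ is known by
  linearity, and so is the answer. Otherwise $t$ is kept and we
  inspect $\sigma_i(z_t)$, which gives the answer. This sign is
  uniform given everything seen before, while $\gamma(v_t^{i,1})$ is
  already determined. Each time $t$ therefore contributes zero in
  expectation.
\end{proof}

To compare $\phi_i(1)$ with $\phi_i(0)$, we need to know how the greedy
basis reacts to a change in $R$. In the next three lemmas, $Y$ is
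fixed.

\begin{lemma}
  \label{lem:exchange}
  Let $t\in R\subseteq\range1N$ and $B=B(R)$.
  \begin{enumerate}
  \item If $t\notin B$ then $B(R\setminus\{t\})=B$. If $t\in B$ then
    $B(R\setminus\{t\})$ is either $B\setminus\{t\}$ or
    $(B\setminus\{t\})\cup\{\pi(t)\}$ for one time $\pi(t)>t$ outside
    $B$. This defines a partial map $\pi$ on $B$.
  \item The pair $(B,\pi)$ can be computed by a deterministic sequence
    of adaptive tests of the form ``$s\in R$?'', with distinct $s$, of
    which at most $2|B|$ are positive.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The case $t\notin B$ is clear. Let $t\in B$, and compare the scans
  of $R$ and $R\setminus\{t\}$. After time $t$ they hold sets of the
  form $P$ and $P\setminus\{t\}$. As long as this is so, every time
  kept by the first scan is kept by the second. Suppose that some $s$
  is kept by the second only. Then $P$ and
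  $(P\setminus\{t\})\cup\{s\}$ have the same size. Either this size is
  $d$, or $z_s$ is in the span of the vectors indexed by $P$ and the
  two sets span the same space. In both cases the scans make the same
  decisions afterwards, and $\pi(t)=s$.

  For the second claim, go through $s=1,\ldots,N$, maintaining the
  kept set $P$ and the values of $\pi$ found so far. By the above,
  these data determine whether the event $s\in R$ would add $s$ to $P$
  or define a new value of $\pi$. Test $s$ only if it would. Each
  positive test adds an element to $P$ or defines a value of $\pi$,
  and each of these happens at most $|B|$ times.
\end{proof}

The set $R$ can be far larger than $B$. Lemma~\ref{lem:exchange} shows
that only a small part of it matters, and this makes the law of
$(B,\pi)$ insensitive to $\alpha$.

\begin{lemma}
  \label{lem:stable}
  Let $Z$ be a function of $(B,\pi)$, not depending on $\alpha$, such
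  that $|Z|\le|B|$. For all $i$ and $\alpha$,
  \[
    E_{i,\alpha}|B|\le2m\qquad\text{and}\qquad
    |E_{i,\alpha}Z-E_0Z|\le0.006\,m .
  \]
\end{lemma}

\begin{proof}
  Write $\rho_s=\rho(v_s^{i,\alpha})$ and
  $m(\alpha)=E_{i,\alpha}|B|$. The derivative of $\rho_s$ in $\alpha$
  is
  \begin{equation}
    \label{eq:rhodot}
    \dot\rho_s=-\sigma_i(z_s)\,\kappa(v_s^{i,\alpha})\,\rho_s/w .
  \end{equation}
  The probability of a given outcome of the tests of
  Lemma~\ref{lem:exchange} is a product of factors $\rho_s$ and
  $1-\rho_s$. Differentiating it gives
  $\frac{d}{d\alpha}E_{i,\alpha}Z=E_{i,\alpha}(ZX)$, where
  \[
    X=\sum_{s\text{ tested},\ \rho_s<1}
    \dot\rho_s\,\frac{\one_{s\in R}-\rho_s}{\rho_s(1-\rho_s)} .
  \]
  Times with $\rho_s=1$ contribute nothing, since $\dot\rho_s=0$ for
  them. The terms of $X$ are martingale differences. As
  $\kappa^2=4(1-\rho)$, their conditional variances are
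  $4\rho_s/w^2$. The expected sum of $\rho_s$ over the tested times is
  the expected number of positive tests. Hence
  $E_{i,\alpha}X^2\le8m(\alpha)/w^2$. Also
  $E_{i,\alpha}Z^2\le d\,m(\alpha)$. By the Cauchy--Schwarz
  inequality,
  \[
    \Bigl|\frac{d}{d\alpha}E_{i,\alpha}Z\Bigr|
    \le\frac{\sqrt{8d}}{w}\,m(\alpha)\le0.003\,m(\alpha).
  \]
  Taking $Z=|B|$ gives $m(\alpha)\le e^{0.003}m\le2m$. Integration
  then gives the second claim.
\end{proof}

\begin{lemma}
  \label{lem:drift}
  If $Y$ is good then
  $\displaystyle\frac wn\sum_{i=1}^n\phi_i(1)\le880\mu L-\frac m{10}$.
\end{lemma}

\begin{proof}
  For a function $H$ of $R$, Russo's formula \cite{russo} reads
  \[
    \frac{\partial}{\partial\rho_t}E\,H(R)
    =\frac1{\rho_t}\,
    E\bigl[\one_{t\in R}\,(H(R)-H(R\setminus\{t\}))\bigr].
  \]
  With \eqref{eq:rhodot} and Lemma~\ref{lem:exchange}, it gives
  $w\phi_i'(\alpha)=-E_{i,\alpha}Z_{i,\alpha}$, where
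  \[
    Z_{i,\alpha}=\sum_{t\in B}\Bigl(\gamma'(v_t^{i,\alpha})
    +\kappa(v_t^{i,\alpha})\bigl[\gamma(v_t^{i,\alpha})
    -\sigma_i(z_t+z_{\pi(t)})\,\gamma(v_{\pi(t)}^{i,\alpha})\bigr]
    \Bigr).
  \]
  The term containing $\pi(t)$ is omitted when $\pi(t)$ is undefined.
  The bounds on $\kappa$ and $\gamma$ give $|Z_{i,0}|\le13|B|$ and
  $|Z_{i,\alpha}-Z_{i,0}|\le17|B|/w$. By Lemma~\ref{lem:stable},
  \[
    |E_{i,\alpha}Z_{i,\alpha}-E_0Z_{i,0}|
    \le(34/w+13\cdot0.006)\,m\le m/10 .
  \]
  Integrating over $\alpha$ and averaging over $i$, we obtain
  \begin{equation}
    \label{eq:main}
    \frac wn\sum_i\phi_i(1)\le
    \frac wn\sum_i\phi_i(0)-E_0\Bigl(\frac1n\sum_iZ_{i,0}\Bigr)
    +\frac m{10}.
  \end{equation}
  By Property~2 of Lemma~\ref{lem:good}, the first term on the right
  is
  \begin{equation}
    \label{eq:first}
    \frac wn\,E_0\sum_{t\in B}S(z_t)\gamma(v_t)
    \le\frac wn\cdot9\sqrt{nL}\,m=\frac m{10}.
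  \end{equation}

  In the second term, the average of $\sigma_i(z_t+z_{\pi(t)})$ over
  $i$ is $S(z_t+z_{\pi(t)})/n$. By Property~1, its absolute value is
  at most $3\sqrt{dL/n}\le1/6$. The average of each square bracket is
  thus at least $1/2$, and
  \[
    \frac1n\sum_iZ_{i,0}\ge
    \sum_{t\in B}\bigl(\gamma'(v_t)+\kappa(v_t)/2\bigr).
  \]
  For $v<0$ we have
  $\gamma'(v)+\kappa(v)/2=1-\tanh^2v+|\tanh v|\ge1$. For $0\le v\le1$
  we have $\gamma'(v)\ge1-\tanh^21>2/5$. All terms are nonnegative,
  so the sum is at least $\frac25\,|\{t\in B:v_t\le1\}|$.

  It remains to count the times $t\in B$ with $v_t>1$, that is, with
  $S(z_t)>\theta_t+w-1$. By Property~2, at most $|B|/4$ elements of
  $B$ have $|S(z_t)|>12\sqrt{nL}$. Since $\sqrt{nL}=90wL$, the range
  $[-12\sqrt{nL},12\sqrt{nL}]$ is covered by at most $2200L$ intervals
  of length $w-1$. Once $\mu$ queries have their values in one of
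  these intervals, the threshold is at least its left endpoint, and
  every later query with its value in that interval has $v_t\le1$.
  Hence at most $|B|/4+2200\mu L$ elements of $B$ have $v_t>1$, and
  \begin{equation}
    \label{eq:second}
    E_0\Bigl(\frac1n\sum_iZ_{i,0}\Bigr)\ge\frac{3m}{10}-880\mu L .
  \end{equation}
  Substituting \eqref{eq:first} and \eqref{eq:second} into
  \eqref{eq:main} completes the proof.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  There is an absolute constant $C$ such that, for all $n\ge2$ and
  $\mu,T\ge1$, every $\mu$-elitist algorithm, even with vector
  feedback, satisfies
  \[
    \E\max_{t\le T}\,(f(x_t)-n/2)^2\le C\mu n\ln^2(nT)
  \]
  on a uniformly random AOM function $f$.
\end{theorem}

\begin{proof}
  If $w<2000$ then $L=\Omega(n)$ and the bound is trivial. Otherwise,
  consider
  \[
    \frac m{10}+\frac wn\sum_i\phi_i(1).
  \]
  Its expectation is $\E m/10$ by Lemma~\ref{lem:zero}. It is at most
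  $880\mu L$ for good $Y$ by Lemma~\ref{lem:drift}, and at most
  $d+3wd\le n^2$ for all $Y$. By Lemma~\ref{lem:good},
  \[
    \E r\le\E m\le10\,(880\mu L+1)\le9000\mu L .
  \]
  If $Y$ is good and $r<d$, then $N=T$ and $S(z_t)^2\le9nrL$ for all
  $t\le T$. In all cases $S(z_t)^2\le n^2$. The probability that $r=d$
  is at most $\E r/d$. Therefore
  \[
    \E\max_{t\le T}S(z_t)^2\le9nL\,\E r+1+\frac{n^2}{d}\,\E r
    =O(\mu nL^2).
  \]
  Conditioning on the invertibility of $M$ costs a factor of at most 4.
\end{proof}

\begin{corollary}
  \label{cor:lower}
  Let $\varepsilon,p>0$. Suppose that a $\mu$-elitist algorithm, with
  or without vector feedback, reaches a value of at least
  $(1/2+\varepsilon)n$ within $T$ evaluations with probability at
  least $p$ on a uniformly random AOM function. Then
  \[
    T\ge\frac1n\exp\Bigl(\varepsilon\sqrt{\frac{pn}{C\mu}}\Bigr).
  \]
  For constant $\varepsilon$ and $p$, a polynomial budget requires
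  $\mu=\Omega(n/\log^2n)$.
\end{corollary}

\begin{proof}
  Theorem~\ref{thm:lower} gives
  $p\varepsilon^2n^2\le C\mu n\ln^2(nT)$.
\end{proof}

\section{Large populations}
\label{sec:large}

Let $e_1,\ldots,e_n$ be the canonical basis and $e_0=0$. With vector
feedback and $\mu=n+1$, the queries $e_0,\ldots,e_n$ are all accepted
and reveal $M$ and $b$. For this feedback, the population bound of
Corollary~\ref{cor:lower} is thus tight up to a factor $O(\log^2n)$.

With function values only, the same idea turns an unrestricted
algorithm into an elitist one, but with $\mu$ equal to its number of
queries. We do better by using partial knowledge of $f$ to make the
queried values rise slowly, so that no query is rejected.

Let $y_j=(\sigma_i(\tilde e_j))_{i\le n}$ for $j\in\range0n$. These
sign vectors are independent and uniform, and they determine $f$. For
$I\subseteq\range1n$ of even size, let $\xi_I$ be the coordinatewise
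product of the $y_l$, $l\in I$. Evaluating $f$ at
$e_j+\sum_{l\in I}e_l$ gives the value $S=\ip{y_j}{\xi_I}$, where the
inner product is the usual one on $\mathbb{R}^n$. Put
\[
  \Delta=4\sqrt{n\ln n},\qquad q=\lceil K\ln^2n\rceil,
\]
where $K$ is a large constant. The letter $d$ is a free parameter in
this section.

\begin{definition}
  Let $D$ be a set of indices whose vectors are known, let
  $j\notin D$, and let $a\in[-1/2,1/2]^n$ be such that $\ip{y_j}{a}$
  is known. A \emph{batch of order $d'$} draws $k=qd'$ nonempty even
  subsets $I\subseteq D$ independently, with probabilities
  proportional to $W(\xi_I)$, where $W(\xi)=\prod_i(1+a_i\xi_i)$. For
  the resulting vectors $\xi^1,\ldots,\xi^k$, it queries
  $\ip{y_j}{\xi^l}$ and computes
  \[
    \delta_l=\ip{y_j}{\xi^l-a},\qquad
    \hat y=\frac1k\sum_{l=1}^k\delta_l\,(\xi^l-a).
  \]
\end{definition}

The number $\ip{y_j}{\hat y}=\frac1k\sum_l\delta_l^2$ is then known
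exactly. The next lemma rests on a second moment form of Wyner's soft
covering argument \cite{wyner}.

\begin{lemma}
  \label{lem:batch}
  Let $|D|=d$ and $\sqrt n\le d,d'\le n$. Fix $y_j$, and fix $a$ with
  $\|a\|_\infty\le\frac12\sqrt{d/n}$. With probability $1-O(n^{-3})$
  over $(y_l)_{l\in D}$ and the draws, a batch of order $d'$
  satisfies:
  \begin{enumerate}
  \item $|\delta_l|\le\Delta$ for all $l$.
  \item $\ip{y_j}{\hat y}\ge n/2$.
  \item $|\hat y_i-(1-a_i^2)y_{j,i}|\le\frac12\sqrt{n/d'}$ for all
    $i$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\nu$ be the product law on $\{-1,1\}^n$ with mean $a$. Its
  density with respect to the uniform law is $W$. The $Q=2^{d-1}-1$
  vectors $\xi_I$ are uniform and pairwise independent. For a fixed
  function $h$, the average $Q^{-1}\sum_IW(\xi_I)h(\xi_I)$ therefore
  has mean $\nu(h)$ and variance at most
  \[
    \|h\|_\infty^2\prod_i(1+a_i^2)/Q\le\|h\|_\infty^2\,e^{d/4}/Q
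    =\|h\|_\infty^2\,e^{-\Omega(\sqrt n)}.
  \]
  Put $\delta=\ip{y_j}{\xi-a}$. Apply Chebyshev's inequality to the
  constant function 1 and to the $n+2$ functions
  \[
    \one_{|\delta|>\Delta},\qquad
    \delta^2\,\one_{|\delta|\le\Delta},\qquad
    \delta\,(\xi_i-a_i)\,\one_{|\delta|\le\Delta}.
  \]
  With probability $1-e^{-\Omega(\sqrt n)}$, their means under one
  draw are all within $n^{-8}$ of their means under $\nu$. We have
  $|\delta|\le2n$ and, by Hoeffding's inequality,
  $\nu(|\delta|>\Delta)\le2n^{-8}$. The means under one draw are thus,
  respectively,
  \[
    O(n^{-8}),\qquad
    \sum_i(1-a_i^2)+o(1)\ge\frac{3n}4-o(1),\qquad
    (1-a_i^2)y_{j,i}+o(1).
  \]

  Given $(y_l)_{l\in D}$, the draws are independent. A union bound
  gives the first claim. By Hoeffding's inequality, the empirical mean
  of the second function deviates by $n/8$ with probability
  $e^{-\Omega(k/\ln^2n)}=e^{-\Omega(\sqrt n)}$. Each of the last $n$
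  functions is bounded by $2\Delta$, so its empirical mean deviates by
  $\frac14\sqrt{n/d'}$ with probability at most
  $2\exp(-q/(2048\ln n))$. This is at most $2n^{-4}$ for large $K$.
  When the first claim holds, truncation has no effect on the sample,
  and the other two claims follow.
\end{proof}

A successful batch of order $n$ reveals $y_j$ as the vector of signs of
$\hat y$. A successful batch of any order $d'$ gives a vector
$g=\hat y/\ip{y_j}{\hat y}$ with
\[
  \ip{y_j}{g}=1,\qquad\|g\|_\infty\le3/\sqrt{nd'} .
\]
We call such a vector a \emph{guide of order $d'$} for $j$. If $g$ is a
guide of order $d$ and $0\le c\le d/6$, then $a=cg$ satisfies the
hypothesis of Lemma~\ref{lem:batch} and $\ip{y_j}{a}=c$. A guide thus
lets us aim the values of the next batch at the level $c$.

To start the process, we use the restricted isometry theorem of Haviv
and Regev \cite[Theorem~1.1]{haviv-regev}. Applied to the
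Walsh--Hadamard matrix with sparsity $2n$, it has the following
consequence.

\begin{lemma}[Haviv--Regev]
  \label{lem:hr}
  There is a set of $O(nd\log^2n)$ points of $\{0,1\}^d$ such that two
  real functions on $\{0,1\}^d$, each with at most $n$ nonzero Fourier
  coefficients, are equal whenever they agree on this set.
\end{lemma}

\begin{theorem}
  \label{thm:upper}
  For some $\mu=O(n^{3/2}\log^{5/2}n)$, there is a $\mu$-elitist
  algorithm, with unlimited memory and computation, which maximizes
  every AOM function with probability $1-o(1)$ using
  $O(n^2\log^2n)$ evaluations.
\end{theorem}

\begin{algorithm}
  \caption{Elitist algorithm for AOM functions}
  \label{algo:elitist}
  \begin{algorithmic}[1]
    \STATE compose $f$ with a uniform invertible affine map
    \STATE $d\leftarrow\lceil\sqrt n\,\rceil$, $D\leftarrow\range1d$,
    $g_j\leftarrow0$ for all $j>d$
    \STATE learn $y_0,\ldots,y_d$ by Lemma~\ref{lem:hr}
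    \label{line:init}
    \WHILE{some $y_j$ is unknown}
    \STATE $D'\leftarrow$ the first $2d$ unknown indices, or all of
    them if fewer remain
    \FORALL{unknown $j$}
    \STATE $c\leftarrow t/(54nq)$, where $t$ is the number of queries
    so far
    \IF{$j\in D'$}
    \STATE run a batch of order $n$ with $(D,j,cg_j)$ and set
    $y_j\leftarrow\operatorname{sign}\hat y$
    \ELSE
    \STATE run a batch of order $2d$ with $(D,j,cg_j)$ and set
    $g_j\leftarrow\hat y/\ip{y_j}{\hat y}$
    \ENDIF
    \ENDFOR
    \STATE $D\leftarrow D'$, $d\leftarrow2d$
    \ENDWHILE
    \STATE compute the maximal point and query it
  \end{algorithmic}
\end{algorithm}

\begin{proof}
  We analyse Alg.~\ref{algo:elitist} as if all values were returned,
  and then check that no query is rejected. After its first line, the
  instance is uniformly random. Let $d_0=\lceil\sqrt n\,\rceil$.

  \emph{Initialization.} On the span of $e_1,\ldots,e_{d_0}$, the
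  function $2f-n$ is a signed sum of $n$ characters. They are distinct
  with probability at least $1-n^22^{-d_0}$. In that case
  line~\ref{line:init} finds $y_0,\ldots,y_{d_0}$ up to a common
  permutation of the coordinates, with at most $nqd_0$ queries if $K$
  is large. The algorithm numbers the coordinates in a uniformly
  random order. This amounts to an independent uniform permutation of
  the rows of $Y$, which changes neither $f$ nor the law of $Y$. We may
  thus take its numbering to be the true one. Each point queried in
  this line has $|S|\le\Delta$ with probability at least $1-2n^{-8}$.

  \emph{Rounds.} A round of the main loop makes at most $4nqd$
  queries. At its end, the total is therefore at most
  $9nqd\le9n^2q$. This gives the query bound, and shows that
  $c\le d/6$ throughout the round. The sets $D$ and the levels $c$ are
  deterministic.

  For the analysis, let all batches use the true vectors
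  $(y_l)_{l\in D}$. This changes nothing before the first failure. The
  vector $g_j$ used in a round is then a function of $y_j$, of the
  vectors indexed by the sets $D$ of earlier rounds, and of earlier
  random choices. So $(y_j,g_j)$ is independent of the vectors indexed
  by the current set $D$. In the first round $g_j=0$. In later rounds
  $g_j$ is a guide of order $d$, unless an earlier batch for $j$ has
  failed. Lemma~\ref{lem:batch} and a union bound show that all
  $O(n\log n)$ batches succeed with probability $1-o(1)$. The
  algorithm then knows $f$.

  \emph{Acceptance.} During the initialization and the first round,
  $|S(z_t)|\le\Delta$ and $t/(54nq)\le d_0/6\le\Delta$. Afterwards,
  $S(z_t)$ is within $\Delta$ of the level $c$ of its batch, and a
  batch has at most $nq$ queries. Hence every query but the last
  satisfies
  \[
    \Bigl|S(z_t)-\frac t{54nq}\Bigr|\le2\Delta .
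  \]
  An earlier query $s$ can be strictly better than query $t$ only if
  $t-s<216nq\Delta$. With
  $\mu=\lceil216nq\Delta\rceil=O(n^{3/2}\log^{5/2}n)$, all these
  queries are accepted, and so is the maximal point.
\end{proof}

\section{Runtime of the $(1+1)$ EA}
\label{sec:ea}

The $(1+1)$ EA starts from a uniform point, flips each bit with
probability $1/n$, and keeps the offspring unless it is worse. It is
1-elitist, so Theorem~\ref{thm:lower} bounds its fixed-budget
performance. Experiments in \cite{berny} suggest an exponential
expected runtime. A direct argument shows that the growth is faster
than exponential.

\begin{theorem}
  With probability $1-o(1)$ over a uniformly random AOM function, the
  expected runtime of the $(1+1)$ EA on that function is
  $n^{(1/2+o(1))n}$.
\end{theorem}

\begin{proof}
  Each column $c_i=M^{-1}e_i$ is a uniform nonzero vector. With
  probability $1-o(1)$, all their weights are within
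  $\Delta=4\sqrt{n\ln n}$ of $n/2$. Assume that this holds.

  If $(Mx+b)_i=0$ then $x+c_i$ is better than $x$, and mutation
  produces it with probability at least $n^{-n/2-\Delta}/e$. At most
  $n$ improvements are needed, so the expected runtime is at most
  $1+en\cdot n^{n/2+\Delta}$.

  Let $x^*$ be the maximal point. The points of value $n-1$ are the
  $x^*+c_i$. With probability at least $2^{-n}$, the algorithm starts
  at one of them. It then stays among them until it samples $x^*$,
  which has probability at most $n^{-n/2+\Delta}$ in each step. The
  expected runtime is thus at least
  $2^{-n}n^{n/2-\Delta}=n^{(1/2-o(1))n}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The polynomial black box complexity of AOM functions depends on access
to the values of inferior points. An algorithm which learns only the
values that enter the $\mu$ best needs $\mu=\Omega(n/\log^2n)$ to
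succeed within a polynomial budget, whatever its operators and memory.
The critical population size is $n$ up to logarithmic factors under
vector feedback. Under ordinary feedback it lies between $n$ and
$n^{3/2}$, again up to logarithmic factors.

We have not closed the latter gap, and doing so from below would need
an argument that fails under vector feedback. For constant $\mu$, our
general bound is $\exp(\Omega(\sqrt n))$, and it remains open whether
it can be raised to $2^{\Omega(n)}$. Finally, the proof uses the
uniform law of $M$. It would be useful to know how many of the random
transvections of \cite{berny} are needed to obtain the same hardness.

\begin{thebibliography}{99}

\bibitem{berny}
A.~Berny.
\newblock Affine OneMax.
\newblock arXiv:2106.06876, 2021.

\bibitem{blum-hardt}
A.~Blum and M.~Hardt.
\newblock The Ladder: A reliable leaderboard for machine learning
competitions.
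\newblock In \emph{International Conference on Machine Learning}, 2015.

\bibitem{dl-elitist}
C.~Doerr and J.~Lengler.
\newblock Introducing elitist black-box models: When does elitist
selection weaken the performance of evolutionary algorithms?
\newblock arXiv:1508.06802, 2015.

\bibitem{dl-lo}
C.~Doerr and J.~Lengler.
\newblock The (1+1) elitist black-box complexity of LeadingOnes.
\newblock arXiv:1604.02355, 2016.

\bibitem{friedrich}
T.~Friedrich, T.~K\"otzing, F.~Neumann, and A.~Radhakrishnan.
\newblock Theoretical study of optimizing rugged landscapes with the
cGA.
\newblock arXiv:2211.13801, 2022.

\bibitem{haviv-regev}
I.~Haviv and O.~Regev.
\newblock The restricted isometry property of subsampled Fourier
matrices.
\newblock arXiv:1507.01768, 2015.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random
variables.
\newblock \emph{Journal of the American Statistical Association},
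58:13--30, 1963.

\bibitem{lengler}
J.~Lengler, L.~Schiller, and O.~Sieberling.
\newblock Plus strategies are exponentially slower for planted optima
of random height.
\newblock arXiv:2404.09687, 2024.

\bibitem{russo}
L.~Russo.
\newblock On the critical percolation probabilities.
\newblock \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
verwandte Gebiete}, 56:229--237, 1981.

\bibitem{stein}
C.~Stein.
\newblock A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables.
\newblock In \emph{Sixth Berkeley Symposium on Mathematical Statistics
and Probability}, volume~2, pages 583--602, 1972.

\bibitem{wyner}
A.~D. Wyner.
\newblock The common information of two dependent random variables.
\newblock \emph{IEEE Transactions on Information Theory},
21:163--179, 1975.

\end{thebibliography}

\end{document}
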